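# THE LIMITS OF EXPLICIT FORMULAS FOR HAMILTON-JACOBI EQUATIONS: UNDECIDABILITY IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Hopf and Lax-Oleinik formulas have no finite counterpart for general nonconvex data in two space dimensions. This holds even for piecewise affine data with rational coefficients, and for initial functions which are convex, or concave, in one of the two variables. For one fixed Hamiltonian of this kind, no algorithm decides from the initial function whether the solution vanishes at a prescribed point. Some of these solutions, taken at time $1$, are not definable in any o-minimal structure. For such data, neither phenomenon occurs in dimension one.

*Mathematics Subject Classification.* Primary: 49L25, 35F21. Secondary: 03D35, 03C64.

*Key words and phrases.* Hamilton-Jacobi equations, Hopf formula, Lax-Oleinik formula, o-minimality, partial convexity, undecidability.

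## 1. Introduction

For Lipschitzian functions $H,g:\mathbb R^n\to\mathbb R$, consider the Cauchy problem

$$\frac{\partial u}{\partial t}+H(Du)=0, \tag{1}$$

$$u(\cdot,0)=g. \tag{2}$$

Its viscosity solution is $(g^*+tH)^*$ when $g$ is convex and $g\,\square\,(tH)^*$ when $H$ is convex [3]. Penot and Volle [21] studied how far the assumptions behind these two formulas can be weakened. Min-max estimates, which are exact in some nonconvex cases, are given in [4], [5]. Chen and Mourrat [7] have recently obtained, for a structured class of equations, a formula which uses convexity in only one group of variables. In the opposite direction, Roos [22] proved that without convexity the solution need not lie on the wave front generated by the characteristics. Such a result does not exclude formulas with further infima and suprema.

We ask whether any finite formula can exist, and we do so for the simplest data. A function is *piecewise affine* if it is continuous and affine on each of finitely many polyhedra covering the space. It is *elementary* if, in addition, all the coefficients involved are rational. For $n=1$ and elementary data, front tracking produces the exact solution in finitely many rational operations, and this solution is elementary ([9], [13], [15]).

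Our answer for $n=2$ is negative (Theorem 5.1 and its corollaries). There is an elementary Hamiltonian for which it is undecidable, given an elementary $g$, whether $u(0,0,1)=0$. There are also elementary data for which $u(\cdot,1)$ cannot be expressed by finitely many infima and suprema over real variables, arithmetic operations, exponentials and logarithms. In both statements $g$ may be taken convex, or concave, in its second variable. The Hamiltonians are specially constructed, and the statements concern exact finite descriptions. Numerical approximation [8] and the representation by strategies in a differential game [11] remain available.

Section 2 embeds certain systems of one-dimensional obstacle problems in a single planar equation. Section 3 encodes the iteration of a piecewise affine map by means of delays, sums and moving extrema. Section 4 builds a system of obstacle problems which performs infinitely many of these operations before time $1$, and Section 5 records the outcome in a single value.

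Some of the underlying ideas come from other subjects. Partial conjugation and the resulting convexity constraint are familiar in games with incomplete information ([6], [17]). The feedback loop of Section 4 resembles the cyclic configurations of biconvexity [1]. The simulation of machines by piecewise affine maps is classical [16], as is the device of making a computation monotone by storing each variable with its negation [12]. Undecidability is also known for pursuit games whose data are computable functions [14] and for planar billiards [19].

All the solutions below are Lipschitzian. A function $u$ is a *subsolution* (resp. *supersolution*) on an open set if $r+H(p)\le0$ (resp. $\ge0$) for each Fréchet supergradient (resp. subgradient) $(p,r)$ at a point of this set. It is a *solution* if it is both. We use the standard results on existence, comparison, uniform limits and maxima of subsolutions [2]. We write $a_+=\max(a,0)$. The word *slope* refers to the variable $x$, except for a Hamiltonian.

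## 2. Solutions which are concave in one variable

Let $(q_i)$ be a finite increasing sequence of rationals, and let $U_i$ be Lipschitzian functions on $\mathbb R\times[0,1]$. For each index other than the first and the last, define $\theta_i\in(0,1)$ and $D_i$ by

$$q_i=\theta_iq_{i-1}+(1-\theta_i)q_{i+1},\qquad D_i=\theta_iU_{i-1}+(1-\theta_i)U_{i+1}-U_i .$$

Given elementary functions $H_i$ on $\mathbb R$, we call $(U_i)$ a *stack* if, for $0<t<1$, each $U_i$ is a subsolution of $U_t+H_i(U_x)=0$ and is a supersolution on $\{D_i>0\}$. The first and the last functions are required to be supersolutions everywhere. The stack is *convex* if every $D_i$ is nonnegative.

**Example 2.1.** Take $q_i=i$ for $i=-1,0,1$, with $H_{\pm1}=0$ and $U_{\pm1}=\psi(x)$. A convex stack is then a solution of the obstacle problem $\max\{U_t+H_0(U_x),\,U-\psi\}=0$.

**Proposition 2.1.** *Given $(q_i)$, $(H_i)$ and a positive integer $L$, there is an elementary $H$ on $\mathbb R^2$ such that $H(p,q_i)=H_i(p)$ for $|p|\le L$ and the following holds. For every stack of $L$-Lipschitzian functions,*

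$$\bar u(x,y,t):=\min_i\,\bigl(U_i(x,t)+q_iy\bigr) \tag{3}$$

*is a supersolution to (1) for $0<t<1$. It is a solution if the stack is convex.*

*Proof.* We may suppose that each $H_i$ is constant on both half-lines outside $[-L,L]$, hence bounded. Set

$$H(p,q)=\max_i\,\bigl(H_i(p)-K|q-q_i|\bigr).$$

For a large integer $K$ one has $H(\cdot,q_i)=H_i$. Call $i$ *active* at a point if it attains the minimum in (3).

Let $(p,q,r)$ be a subgradient of $\bar u$. It is a subgradient of $U_i+q_iy$ for every active $i$, so that $q=q_i$. The active index is therefore unique. Unless it is the first or the last index, this forces $D_i>0$. Hence $r+H(p,q)=r+H_i(p)\ge0$.

Suppose now that the stack is convex. The functions $y_i=(U_{i-1}-U_i)/(q_i-q_{i-1})$ are nonincreasing in $i$, and $i$ is active exactly when $y_{i+1}\le y\le y_i$, with infinite endpoints for the extreme indices. These functions have a Lipschitz constant $L_1$ depending only on $L$ and $(q_i)$. Let $(p,q,r)$ be a supergradient of $\bar u$ at $(x,y,t)$. We must show that

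$$r+H_i(p)\le K|q-q_i|\quad\text{for every }i. \tag{4}$$

The active indices are consecutive, and $q$ lies between the extreme active values $q_i$. If $i$ is not active, $|q-q_i|$ is thus at least the smallest gap of the sequence, and (4) holds for large $K$.

If $i$ is active, let $Y(x',t')$ be the point of $[y_{i+1}(x',t'),y_i(x',t')]$ nearest to $y$. Then $U_i(x',t')=\bar u(x',Y,t')-q_iY$. With $h=(x'-x,t'-t)$ we obtain

$$U_i(x',t')-U_i(x,t)-(p,r)\cdot h\le L_1|q-q_i|\,|h|+o(|h|).$$

Take $c>L_1|q-q_i|$. On a small ball, and for small $\epsilon>0$, the left side minus $c\sqrt{|h|^2+\epsilon^2}$ has an interior maximum. There $U_i$ has a supergradient within distance $c$ of $(p,r)$. Hence $r+H_i(p)\le(1+\operatorname{Lip}H_i)\,c$, and (4) follows for large $K$. None of the conditions on $K$ depends on the stack. □

We also need a criterion for a convex corner to be admissible.

**Lemma 2.2.** *Let $f$ be a solution of $U_t+H(U_x)=0$ on an open set, with slopes in a compact interval $I$. Let $B$ be an affine solution with slope $b$. If $H$ lies above all its chords joining $b$ to points of $I$, then $\max(f,B)$ is a solution.*

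*Proof.* It is a subsolution. It is also the uniform limit of the functions $B+\chi_\epsilon(f-B)$, where $\chi_\epsilon(a)=\frac12(a+\sqrt{a^2+\epsilon^2})$. Since $0<\chi_\epsilon'<1$, each subgradient of such a function is a convex combination of the gradient of $B$ and a subgradient of $f$. By the assumption on the chords, these functions are supersolutions. □

## 3. Programs acting on pulses

A *program* consists of $m$ steps. Step $j$ has a rational weight $\beta_j>0$, integer delays $1\le e_j^-\le e_j^+$, and an operation $\operatorname{op}_j\in\{\inf,\sup\}$.

A *realization with error* $\varepsilon(\cdot)$ assigns to each $j$ and each $\tau\in\mathbb R$ a compact interval $I_j(\tau)$ whose endpoints are within $\varepsilon(\tau)$ of $\tau-e_j^+$ and $\tau-e_j^-$. This interval must be a single point when $e_j^-=e_j^+$. The realization acts on bounded functions $\varphi$ on $\mathbb R$ by

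$$f_1=\beta_1\varphi,\qquad \hat f_j(\tau)=\operatorname{op}_j f_j(I_j(\tau)),\qquad f_{j+1}=\hat f_j+\beta_{j+1}\varphi,\qquad \Pi\varphi=\hat f_m .$$

The operator $\Pi$ is positively homogeneous. We call it *accurate* if $\varepsilon(\tau)\le(32m)^{-1}\min(1,2^{-\tau})$. In that case $\Pi\varphi(\tau)$ depends only on the values of $\varphi$ on $(-\infty,\tau-\frac12]$. For $\gamma>0$, the equation

$$\varphi=\varphi_0+\gamma\,\Pi\varphi \tag{5}$$

therefore has at most one solution which vanishes near $-\infty$. Only such solutions are considered.

A *$\delta$-pulse* of center $\sigma$, radius $\rho$ and height $c$ is a function with values between $0$ and $c$ which equals $c$ for $|\tau-\sigma|\le\rho-\delta$ and vanishes for $|\tau-\sigma|\ge\rho+\delta$.

**Example 3.1.** The *clock* of period $P$ is the program with $m=1$, $\beta_1=1$ and $e_1^\pm=P$. Let $\Pi$ be accurate, and let $\varphi_0$ be a $\frac1{16}$-pulse of center $\sigma$ and height $c$, supported in $(-P/2,0)$. The solution of (5) is then a sum of $\frac18$-pulses of the same radius, with centers $\sigma+nP$ and heights $\gamma^nc$, $n\ge0$. Indeed, the passage from pulse $n$ to pulse $n+1$ increases $\delta$ by at most $2^{-n}/32$.

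For $z\in\mathbb R^d$, put $k=4d$ and $\iota(z)=(\mathbf 1+z,\mathbf 1-z,\mathbf 1+z,\mathbf 1-z)\in\mathbb R^k$.

**Proposition 3.1.** *Let $G:\mathbb R^d\to\mathbb R^d$ be elementary and positively homogeneous. There exist a rational $\kappa>0$, integers $\ell\ge2$ and $P=10\ell$, integers $\sigma_1,\dots,\sigma_k\in[2-\ell,-2]$ at mutual distances at least $4$, and a program with $e_m^->\ell$, with the following property.*

*Let $|z|_\infty\le\frac12$, $\omega>0$ and $0<\gamma<1$, and let $\Pi$ be accurate. Let $\varphi_0$ be a sum of $\frac1{16}$-pulses of radius $1$, with centers $\sigma_i$ and heights $\omega\,\iota(z)_i$. Then the solution of (5) is a sum of $\frac18$-pulses of radius $1$, with centers $\sigma_i+nP$ and heights*

$$\omega\gamma^n\,\iota\bigl(\kappa^nG^n(z)\bigr)_i\qquad(1\le i\le k,\ n\ge0).$$

*Proof.* (a) *A monotone form of $G$.* A piecewise affine function is a minimum of maxima of its affine pieces [20]. Repeating terms if necessary, we can write

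$$\iota(\kappa G(z))_r=\min_{1\le a\le N}\ \max_{1\le b\le N}\ (1+\kappa\,c^{rab}\cdot z)$$

with $c^{rab}\in\mathbb Q^d$. Moreover,

$$1+\kappa\,c\cdot z=\sum_{i=1}^d\Bigl[\Bigl(\frac1{2d}+\frac{\kappa c_i}2\Bigr)(1+z_i)+\Bigl(\frac1{2d}-\frac{\kappa c_i}2\Bigr)(1-z_i)\Bigr].$$

For small $\kappa$ we thus have $1+\kappa\,c^{rab}\cdot z=L_{rab}(\iota(z))$, where $L_{rab}$ is a linear form with nonnegative rational coefficients. Since $\iota(z)$ consists of two equal halves, we can arrange that $L_{rab}$ does not involve coordinate $r$. We also take $\kappa$ so small that $|\kappa G(z)|_\infty\le|z|_\infty$ for all $z$.

(b) *The program.* Put

$$J=N(N+1),\quad E=2J+2N,\quad S=4E,\quad \sigma_i=-4^iS,\quad \ell=4^{k+1}S .$$

For each $r$, define linear forms $\Lambda_{r,0},\dots,\Lambda_{r,J}$ on $\mathbb R^k$ as follows. Set $\Lambda_{r,(a-1)(N+1)+b}=L_{rab}$. The remaining indices $h$, which are the multiples of $N+1$, are called *walls*. For a wall, let $\Lambda_{r,h}(\zeta)=3\zeta_i$ for some $i\ne r$, chosen odd when $h=0$ and even when $h=J$.

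To each positive coefficient of $\zeta_i$ in $\Lambda_{r,h}$ associate a term having this coefficient as its weight, and having total delay

$$P+\sigma_r-\sigma_i+4h-2J .$$

We call $i$ the *source* of the term. Merge the terms with equal delays by adding their weights. This gives delays $b_1>\dots>b_{m-1}$, all within $\ell/2$ of $P$, and weights $\beta_1,\dots,\beta_{m-1}$. Put $b_m=P-3\ell$, $\beta_m=1$ and $b_{m+1}=0$.

The interval $[e_j^-,e_j^+]$ is centered at $b_j-b_{j+1}$. Its radius is $0$ for $j\le m-2$. Step $m-1$ is a supremum with radius $2N$, and step $m$ is an infimum with radius $E$. Then $e_j^-\ge1$ and $e_m^->\ell$.

(c) *One passage.* Let $|z|_\infty\le\frac12$, $\zeta=\iota(z)$ and $\zeta'=\iota(\kappa G(z))$. Both vectors lie in $[\frac12,\frac32]^k$. Let $\varphi$ be a sum of $\delta$-pulses of radius $1$ with centers $\sigma_i$ and heights $\zeta_i$. Suppose that the errors are at most $\varepsilon$, where $\delta+m\varepsilon\le\frac18$. We claim that $\Pi\varphi$ is a sum of $(\delta+m\varepsilon)$-pulses of radius $1$ with centers $\sigma_r+P$ and heights $\zeta'_r$.

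Translate each $f_j$ by $b_j-P$, and $\Pi\varphi$ by $-P$. The windows $I_j(\tau)$ are then centered at $\tau$, up to the errors. With $\delta'=\delta+(m-2)\varepsilon$, the function $f_{m-1}$ is a sum of nonnegative $\delta'$-pulses. The term $(r,h,i)$ carries pulse $i'$ to the center

$$(\sigma_r+\sigma_{i'}-\sigma_i)+4h-2J .$$

Group these pulses into clusters according to the number in parentheses, which is a multiple of $S$. Expansions in base $4$ with digits $-1,0,1,2$ are unique, and $i\ne r$. There are therefore two kinds of clusters.

The cluster at $\sigma_r$ consists exactly of the contributions with this $r$ and with $i'=i$. Its pulse number $h$ has height $\Lambda_{r,h}(\zeta)$. In any other cluster, the digit $-1$ determines the source $i$. By the parity rule, such a cluster lacks pulse $0$ or pulse $J$.

Consider the moving supremum near $\sigma_r$. The walls have height at least $\frac32\ge\zeta_r'$. Use a coordinate in which two consecutive walls are at $0$ and $4N+4$, so that the pulses of heights $L_{rab}(\zeta)$ are at $4,8,\dots,4N$. A window of radius $2N$ centered between these walls either meets the plateau of a wall or contains $[4,4N]$. At the midpoint $2N+2$ it misses both walls, and the supremum equals $\max_bL_{rab}(\zeta)$.

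It follows that $f_m\ge\zeta_r'$ for $|\tau-\sigma_r|\le E+1-\delta'-\varepsilon$, with equality at one of the midpoints. The contribution of this cluster vanishes for $|\tau-\sigma_r|\ge E+1+\delta'+\varepsilon$.

A cluster of the second kind contributes to $f_m$ only on an interval of length less than $2E-1$. The same is true of each pulse added at step $m$; these pulses are centered at $\sigma_i-3\ell$. All the supporting intervals are disjoint. The last window has length at least $2E-2\varepsilon$, so the infimum is zero unless this window lies in a cluster of the first kind.

The infimum thus vanishes unless $|\tau-\sigma_r|<1+\delta'+2\varepsilon$ for some $r$. In that range the window contains all the midpoints, so the infimum is at most $\zeta_r'$. It equals $\zeta_r'$ for $|\tau-\sigma_r|\le1-\delta'-2\varepsilon$. This proves the claim.

(d) *Iteration.* Put $\varphi_{n+1}=\gamma\Pi\varphi_n$. If $\varphi_n$ is supported in $(nP-\ell,nP)$, only the windows $I_j(\tau)$ with $\tau\ge nP-\ell$ matter. Their errors are at most $2^{-n}/(32m)$. By induction, (c) shows that $\varphi_n$ has the required form, with $\delta\le\frac1{16}+\sum_n2^{-n}/32=\frac18$.

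Finally, $\Pi\varphi(\tau)$ depends only on the values of $\varphi$ within $4\ell$ of $\tau-P$, while the supports of the $\varphi_n$ are at least $9\ell$ apart. Hence $\Pi\sum\varphi_n=\sum\Pi\varphi_n$, and $\sum\varphi_n$ solves (5). □

## 4. The realization of a program by a stack

In this section we fix a program and rationals $a_1>\dots>a_m\ge4$, $a_{m+1}=1$, such that

$$2^{e_j^-}>a_j/a_{j+1}\qquad(1\le j\le m). \tag{6}$$

We write

$$s=1-t,\qquad \xi_j=x-a_js .$$

One member of the stack will carry a small stationary function $w(x)$, which serves as a memory. It is written along the line $x=s$ and read near the lines $x=a_js$. Member $j$ transports a signal from line $j$ to line $j+1$. All these lines meet at $(x,t)=(0,1)$.

We first choose the constants. Put $\alpha_1=\frac12$, $c_1=1/(4\beta_1)$ and, for $2\le j\le m$,

$$\alpha_j=(1+\tfrac12\beta_jc_{j-1})^{-1},\qquad c_j=\tfrac12\alpha_jc_{j-1},$$

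so that $1-\alpha_j=\beta_jc_j$. Put $q_0=0$, $q_j=\alpha_jq_{j-1}+1-\alpha_j$ for $1\le j\le m$, and $q_{m+1}=1$. This determines $\theta_1,\dots,\theta_m$, and $\theta_m=\alpha_m$.

Starting from $\nu_1=\frac12$, choose successively for $j<m$ a rational $\mu_j>0$, and define $\nu_{j+1}$, so that

$$\frac{\theta_j}{\alpha_j}(\nu_j-2\mu_j)>\mu_j,\qquad \nu_{j+1}=\alpha_{j+1}\mu_j . \tag{7}$$

Define linear functions of $(x,s)$ by

$$A_1=\tfrac12\xi_1,\qquad B_j=A_j-2\mu_j\xi_{j+1},\qquad A_{j+1}=\tfrac12\alpha_{j+1}(A_j+B_j)\qquad(j<m),$$

and let $p_j$ be the slope of $A_j$. Finally, the function

$$\rho_j(v)=\frac{a_j\,(v-a_{j+1})}{a_{j+1}\,(v-a_j)}$$

decreases from $+\infty$ to $a_j/a_{j+1}$ on $(a_j,\infty)$. By (6), the preimage $V_j$ of $[2^{e_j^-},2^{e_j^+}]$ is a compact subinterval of $(a_j,\infty)$ with rational endpoints.

A function $w$ on $[0,\infty)$ is *$\eta$-admissible* if it is $\eta$-Lipschitzian, vanishes on $[a_m,\infty)$ and satisfies $|w(x)|\le\eta x^2$. Here $\eta$ is small, and the constants in $O(\cdot)$ never depend on $w$ or $\eta$.

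Given such a $w$, we define $X_j$, $F_j$ and $W_j$ for all $t\le1$. Let $X_1(t)$ be the root of $w(x)=2\xi_1$, and put $F_1(t)=\frac14w(X_1(t))$. Once $X_j$ and $F_j$ are known, set

$$W_j(x,t)=\operatorname{op}_j\{F_j(t_v):v\in V_j\}\qquad(x\le X_j(t)), \tag{8}$$

where $t_v\le t$ is determined by

$$X_j(t_v)+vt_v=x+vt. \tag{9}$$

For $j<m$, let $X_{j+1}(t)$ be the root of $A_j+W_j=B_j$, and put

$$F_{j+1}(t)=\tfrac12\alpha_{j+1}W_j(X_{j+1}(t),t)+(1-\alpha_{j+1})\,w(X_{j+1}(t)). \tag{10}$$

We also put $X_{m+1}(t)=s$.

**Lemma 4.1.** *For small $\eta$ these functions are well defined and have the following properties.*

*(a) The functions $X_j-a_js$, $F_j$ and $W_j$ vanish for $t\le0$ and are $O(\eta)$-Lipschitzian. They are $O(\eta s^2)$, provided that $x\ge0$ in the case of $W_j$.*

*(b) On $\{x<X_j(t)\}$, $W_j$ solves $W_t+h_j(W_x)=0$. Here $h_j(p)=\max_{v\in V_j}(-vp)$ if $\operatorname{op}_j=\inf$, and $h_j(p)=\min_{v\in V_j}(-vp)$ if $\operatorname{op}_j=\sup$.*

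*(c) Let $\varphi(\tau)=w(2^{-\tau})$. There is an accurate realization $\Pi$, depending on $w$, such that $W_m(s,1-s)=c_m\,\Pi\varphi(-\log_2s)$ for $s>0$.*

*Proof.* (a) The assertions on $X_1$ and $F_1$ are immediate. Suppose that they hold for $X_j$ and $F_j$. The left side of (9) has derivative $v-a_j+O(\eta)$, which is bounded below by a positive constant. Hence $t_v$ is well defined and Lipschitzian in $(x,t)$, uniformly in $v$. Rewriting (9) as

$$v(1-t_v)-X_j(t_v)=vs-x, \tag{11}$$

we see that $1-t_v=O(s)$ when $x\ge0$. This gives the assertions on $W_j$.

The function $A_j+W_j-B_j=W_j+2\mu_j\xi_{j+1}$ has slopes $2\mu_j+O(\eta)$ and changes sign between $0$ and $X_j(t)$. Its unique root satisfies $X_{j+1}-a_{j+1}s=-W_j(X_{j+1},t)/(2\mu_j)$. The assertions on $X_{j+1}$ and $F_{j+1}$ follow.

(b) The times $t_v$ in (8) are the times $t'<t$ such that $(X_j(t')-x)/(t-t')\in V_j$. Since $V_j$ is an interval, we have, locally and for small $\epsilon>0$,

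$$W_j(x,t)=\operatorname{op}_j\{W_j(x+\epsilon v,t-\epsilon):v\in V_j\}.$$

This is the Lax-Oleinik formula for the convex or concave Hamiltonian $h_j$.

(c) Each $X_j$ is a decreasing bijection from $(-\infty,1)$ onto $(0,\infty)$. Put $f_j(\tau)=F_j(t)/c_j$ when $X_j(t)=2^{-\tau}$. When $x=X_{j+1}(t)=2^{-\tau}$, put

$$I_j(\tau)=\{-\log_2X_j(t_v):v\in V_j\}.$$

This is a compact interval, and it is a point if $e_j^-=e_j^+$. By (a) and (11),

$$X_j(t_v)/X_{j+1}(t)=\rho_j(v)\,\bigl(1+O(\eta\min(1,2^{-\tau}))\bigr).$$

The realization is therefore accurate for small $\eta$. By the choice of $\alpha_j$ and $c_j$, relations (8) and (10) become the recursion which defines $\Pi\varphi$. □

We can now feed the output back into the memory.

**Lemma 4.2.** *Let $\gamma>0$ be a sufficiently small rational, and put $\lambda=\gamma/c_m<1$. For small $\eta$ and every $\frac\eta2$-Lipschitzian $w_0$ supported in $[1,a_m]$, there is an $\eta$-admissible $w$ such that*

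$$w(s)=w_0(s)+\lambda W_m(s,1-s)\qquad(s\ge0). \tag{12}$$

*Consequently $\varphi(\tau)=w(2^{-\tau})$ solves (5), with $\varphi_0(\tau)=w_0(2^{-\tau})$ and an accurate $\Pi$.*

*Proof.* By Lemma 4.1(a), the right side of (12) maps the set of admissible functions into itself when $\lambda$ is below a threshold independent of $\eta$.

Suppose that two admissible functions agree on $[b,\infty)$. Since $X_j\ge2s$ for $j\le m$, and since (8) uses only earlier times, they produce the same $X_j$, $F_j$ and $W_j$ for $s\ge b/2$. Their images therefore agree on $[b/2,\infty)$. Hence the iterates of the map are eventually constant on each half-line $[b,\infty)$ with $b>0$, and their limit is an admissible fixed point. □

Fix such a $\gamma$ and such a $w$. Define $q_{m+2}$ by $1=\lambda q_m+(1-\lambda)q_{m+2}$. For $0\le t\le1$, put

$$U_0=0,\qquad U_{m+2}=K|x-s|+cs .$$

Here $K$ is a large integer, and the rational $c$ is chosen so that $\lambda A_m+(1-\lambda)U_{m+2}$ vanishes for $x=s$. Define $T=U_{m+1}$ and $U_1,\dots,U_m$ by

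$$T=\begin{cases}\lambda U_m+(1-\lambda)U_{m+2},&x\le s,\\ \max(w(x),2\xi_1),&x\ge s,\end{cases}\qquad
U_j=\begin{cases}\max(A_j+W_j,B_j),&x\le X_j,\\ \alpha_jU_{j-1}+(1-\alpha_j)T,&x\ge X_j,\end{cases} \tag{13}$$

where $B_m$ is omitted. There is no circularity, because $s\le X_m\le\dots\le X_1$.

The two expressions for $T$ agree at $x=s$ by (12). Those for $U_1$ both equal $\xi_1$ at $X_1$. For $j\ge2$, at $x=X_j$ one has $U_{j-1}=\frac12(A_{j-1}+W_{j-1}+B_{j-1})$, so the two expressions for $U_j$ agree by (10). All the $U_i$ are thus Lipschitzian, with a constant independent of $w_0$, and they vanish at $(x,t)=(0,1)$.

**Proposition 4.3.** *For large $K$ and small $\eta$, the family $(U_i)_{0\le i\le m+2}$ is a convex stack for elementary Hamiltonians which do not depend on $w_0$. Any elementary $H_0$ with $H_0(0)=0$ may be used.*

*Proof.* (a) *Convexity.* Take $K$ so large that $T$ has slopes at most $-2$ for $x<s$, and that $D_{m+1}=\lambda U_m+(1-\lambda)U_{m+2}-T$ has positive slopes for $x>s$. Then $D_{m+1}$ is zero for $x\le s$ and positive for $x>s$.

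Put $\Delta_j=\alpha_jU_{j-1}+(1-\alpha_j)T-U_j$. This function vanishes for $x\ge X_j$. For $x<X_j$,

$$\Delta_j=-\nu_j\xi_j+(1-\alpha_j)T-\max(W_j,-2\mu_j\xi_{j+1}),$$

where the maximum is just $W_m$ if $j=m$. The slopes of $T$ are at most $\eta$ for $x<X_1$. Hence $D_m=\Delta_m$ has slopes at most $-\nu_m+O(\eta)$ for $x<X_m$.

For $j<m$, the relation $\theta_j/\alpha_j+(1-\theta_j)\alpha_{j+1}=1$ gives

$$D_j=\frac{\theta_j}{\alpha_j}\Delta_j-(1-\theta_j)\Delta_{j+1}.$$

Thus $D_j=0$ for $x\ge X_j$. The terms in $T$ have slopes $O(\eta)$ for $s<x<X_j$, and they cancel for $x<s$. For $x<X_j$, the slopes of $D_j$ are therefore at most

$$-\frac{\theta_j}{\alpha_j}(\nu_j-2\mu_j)+\nu_{j+1}+O(\eta),$$

which is negative by (7). So, for every $j\le m$, $D_j$ is nonnegative, and it is positive exactly for $x<X_j$.

(b) *The members $1\le j\le m$.* For a large integer $M$, put

$$H_j(p)=\min\Bigl\{-\partial_tA_j+h_j(p-p_j)-M\bigl(p-p_j-\tfrac12\nu_j\bigr)_+\,,\ -\partial_tB_j\Bigr\},$$

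omitting the second term if $j=m$. The first term has slopes less than $-a_j$, and the second is constant. For $j<m$, the segment joining the points $(p_j-2\mu_j,-\partial_tB_j)$ and $(p_j,-\partial_tA_j)$ has slope $-a_{j+1}\in(-a_j,0)$.

It follows that $H_j$ equals its first term near $p_j$ and its second term at $p_j-2\mu_j$. It also lies above the chords joining $p_j-2\mu_j$ to points near $p_j$. By Lemmas 4.1(b) and 2.2, $U_j$ is a solution on $\{x<X_j\}=\{D_j>0\}$.

For $x>X_j$, the slopes of $U_j$ are at least $p_j+\nu_j-O(\eta)$. This is clear for $j=1$, where $U_1=\xi_1$. It follows for the other indices by induction, since $\alpha_jp_{j-1}=p_j+\nu_j$. At these slopes $H_j\le-\partial_tA_j-M\nu_j/4$, so $U_j$ is a subsolution there for large $M$. On the curve $x=X_j$, the function $U_j$ has a strictly convex corner and hence no supergradient.

(c) *The last two members.* Put

$$H_{m+1}(p)=-2a_1(p-1)_+-M(-1-p)_+,\qquad H_{m+2}(p)=c-p .$$

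The function $H_{m+1}$ is concave, and both $w(x)$ and $2\xi_1$ solve its equation. By Lemma 2.2, $T$ is a solution for $x>s$. For $x<s$ its slopes are at most $-2$, so it is a subsolution for large $M$. It has no supergradient on the line $x=s$. Finally, $U_{m+2}$ solves the transport equation given by $H_{m+2}$. □

## 5. Undecidability results

**Theorem 5.1.** *Let $G:\mathbb R^d\to\mathbb R^d$ be elementary and positively homogeneous. There exist an elementary $H:\mathbb R^2\to\mathbb R$ and an algorithm assigning to each $z\in\mathbb Q^d$ an elementary function $g_z(x,y)$, concave in $y$, such that the solution $u$ of (1)-(2) with $g=g_z$ has the following properties.*

*(a) If $G^n(z)_1<0$ for some $n\ge0$, then $u(0,0,1)<0$.*

*(b) Otherwise $u(0,0,1)=0$. In this case there are a bounded segment and a linear function such that the set of points of the segment where $u(\cdot,\cdot,1)$ equals this function has infinitely many connected components.*

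*Proof.* By homogeneity we may rescale $z$ so that $|z|_\infty\le\frac12$.

*The data.* We apply Section 4 twice, with the same small $\gamma$ and $\eta$. The first application uses the program of Proposition 3.1 and $a_j=2^\ell(2-j/m)$ for $j\le m$. The second uses the clock of period $P$ and the same number $a_1$; its objects are marked with a prime. Condition (6) holds in both cases.

Choose $w_0$ so that $w_0(2^{-\tau})$ is a function $\varphi_0$ as in Proposition 3.1. Choose $w_0'$ so that $w_0'(2^{-\tau})$ is a $\frac1{16}$-pulse of center $\sigma_1$, radius $\frac12$ and height $-2\omega$. We take for them linear combinations of fixed trapezoidal functions with rational vertices. A small rational $\omega$, independent of $z$, makes them $\frac\eta2$-Lipschitzian. Lemma 4.2, Proposition 3.1 and Example 3.1 then describe $w$ and $w'$. In particular, $w'\le0\le w$.

Join the two stacks along their common member $U_0=0$, by putting $q_{-i}=-q_i'$ and $U_{-i}=U_i'$ for $i=1,2,3$. Set

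$$\tilde U_i=U_i-\tfrac54|q_i|\,\xi_1\qquad(-3\le i\le m+2).$$

Subtracting an affine function only translates the graph of the corresponding Hamiltonian. The functions $D_i$ with $i\ne0$ are unchanged. Take $H_0(p)=a_1|p|$. Since $\tilde U_0=0$ is a solution everywhere, $(\tilde U_i)$ is a stack, and it is convex if and only if

$$D_0=\tfrac12\bigl(U_1+U_1'-\tfrac54\xi_1\bigr)\ge0 .$$

Let $H$ and $\bar u$ be given by Proposition 2.1, and put $g_z=\bar u(\cdot,\cdot,0)$. The Hamiltonian does not depend on $z$. At $t=0$ one has $W_j=0$, $X_j=a_j$, and $w=w_0$ on $[1,\infty)$, and likewise for the clock. Thus (3) and (13) give $g_z$ explicitly as an elementary function which is concave in $y$.

*The sign of $D_0$.* Fix $t\in[0,1)$ and write $X=X_1'(t)$. Since $w'\le0\le w$, we have $X_2<X\le a_1s\le X_1$. The slopes of $2D_0$ are at most $-\frac14+O(\eta)$ to the left of $X$, and at least $\frac14-O(\eta)$ to its right. So $D_0(\cdot,t)$ attains its minimum at $X$.

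At this point $U_1'=\xi_1=\frac12w'(X)$ and $U_1=\frac12\xi_1+W_1$. Since $X_1-X=O(\eta s)$, relations (8) and (9) give $W_1(X,t)=\frac14w(\hat X)$ for some $\hat X=X(1+O(\eta))$. Consequently

$$16\min_xD_0(x,t)=2w(\hat X)+w'(X),\qquad |\log_2\hat X-\log_2X|\le\tfrac14 . \tag{14}$$

If $w'(X)=0$, this minimum is nonnegative. Otherwise $-\log_2X$ is within $\frac58$ of some $\sigma_1+nP$. Then $-\log_2\hat X$ is within $\frac78$ of that point, and

$$2w(\hat X)=2\omega\gamma^n\bigl(1+\kappa^nG^n(z)_1\bigr),\qquad w'(X)\ge-2\omega\gamma^n .$$

The last inequality is an equality when $-\log_2X=\sigma_1+nP$, and for each $n$ this happens at some time in $(0,1)$. Therefore $D_0$ takes a negative value if and only if $G^n(z)_1<0$ for some $n$.

*Proof of (a).* There is a point $(x_*,t_*)$ with $0<t_*<1$, $0<x_*\le a_1(1-t_*)$ and $D_0(x_*,t_*)<0$. Since $\bar u$ is a supersolution, $u\le\bar u$. The indices $-1,0,1$ in (3) show that $\bar u\le\min(0,D_0)$.

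For $t\ge t_*$, put

$$V(x,t)=\min\{\min(0,D_0(x',t_*)):|x'-x|\le a_1(t-t_*)\}.$$

This is the Lax-Oleinik solution for $H_0$, and its slopes lie in $[-L,L]$. Regarded as a function independent of $y$, it solves (1). By comparison, $u(0,0,1)\le V(0,1)<0$.

*Proof of (b).* The stack is now convex, so $u=\bar u$ for $0\le t\le1$. In particular $u(0,0,1)=0$.

Let $t=1$ and $x<0$. Each $\tilde U_i(x,1)$ is within $O(\eta|x|)$ of a fixed linear function of $x$. By part (a) of the proof of Proposition 4.3, $D_{-1}(x,1)\ge|x|/4$. Hence the interval of values of $y$ for which the index $-1$ is active has length at least a fixed multiple of $|x|$, and its endpoints are within $O(\eta|x|)$ of linear functions. For small $\eta$, this index is therefore active along a half-line $y=bx$, $x<0$.

On this half-line, $u(\cdot,\cdot,1)$ is a linear function plus

$$W_1'(x,1)=\tfrac14\,w'(X_1'(t_v)),$$

where $v$ is the only speed of the clock. By (9), the map $x\mapsto X_1'(t_v)$ is a homeomorphism from $(-\infty,0)$ onto $(0,\infty)$ which tends to $0$ with $x$. The function $w'$ consists of infinitely many separated nonzero pulses accumulating at $0$, and the conclusion follows. □

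Replacing $u$, $g$ and $H(p,q)$ by $-u$, $-g$ and $-H(-p,-q)$ gives initial functions which are convex in $y$. The next two corollaries hold in both forms.

**Corollary 5.2.** *For every recursively enumerable set $A\subset\mathbb N$, there are an elementary $H$ on $\mathbb R^2$ and a computable sequence of elementary initial functions, concave in $y$, whose solutions $u_n$ satisfy*

$$u_n(0,0,1)\ne0\iff n\in A .$$

*In particular, for one fixed elementary $H$ on $\mathbb R^2$, no algorithm decides from an elementary $g$ whether $u(0,0,1)=0$.*

*Proof.* There is a machine with finitely many counters which halts on input $n$ exactly when $n\in A$ [18]. Represent a configuration by the values of the counters and by one coordinate $e_i\in\{0,1\}$ for each instruction, equal to $1$ only for the current one. Define $G$ by adding the following contributions, starting from the old counters and from zero instruction coordinates.

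An increment instruction adds $e_i$ to its counter and to the coordinate of its successor. An instruction which tests and decrements a counter $c$ subtracts $\min(e_i,c)$ from that counter. It adds $\min(e_i,c)$ to the coordinate of its successor for $c>0$, and $e_i-\min(e_i,c)$ to that of its successor for $c=0$. The halting instruction adds $e_i$ to its own coordinate.

The map $G$ is elementary and positively homogeneous, and it performs one step of the machine. Change the sign of the halting coordinate, list it first, and apply Theorem 5.1. □

In an o-minimal expansion of the real field, every definable subset of the line is a finite union of points and intervals. Definable functions are stable under arithmetic operations, composition, and infima and suprema over finitely many real variables [10]. In particular, they are stable under conjugation and infimal convolution. The real field with the exponential function is o-minimal [23].

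**Corollary 5.3.** *There are elementary $H$ and $g$ on $\mathbb R^2$, with $g$ concave in $y$, such that $u(\cdot,\cdot,1)$ is not definable in any o-minimal expansion of the real field. Hence it cannot be obtained from $g$, $H$, semialgebraic functions, exponentials and logarithms by finitely many of the operations just listed.*

*Proof.* Apply Theorem 5.1(b) with $z=0$. □

Our last statement concerns the Hopf function $v(\cdot,t)=(g^*+tH)^*$, which is a lower bound for the solution without any convexity assumption (see [21], Section 6).

**Corollary 5.4.** *For one fixed elementary $H$ on $\mathbb R^2$, it is undecidable, given an elementary $g$ which is convex in $y$, whether the Hopf formula is exact at $(0,0,1)$.*

*Proof.* Use the data of Corollary 5.2 for an undecidable set $A$, with the signs reversed. Since $H(0,0)=0$, it suffices to show that the only affine majorants of $g_z$ are the nonnegative constants, for then $v\equiv0$.

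Clearly $g_z\le0$. By (14), the stack is convex at $t=0$. Hence $\sup_y(g_z(x,y)-qy)$ is the linear interpolation in $q$ of the values $\tilde U_i(x,0)$, and it is $+\infty$ outside $[q_{-3},q_{m+2}]$. For $i\ne0$, the slope of $\tilde U_i(\cdot,0)$ at $+\infty$ exceeds its slope at $-\infty$. The interpolation therefore has an affine majorant in $x$ only for $q=0$, where it vanishes identically. □

**Remark.** Adding variables on which the data do not depend gives the same conclusions in every dimension $n\ge2$. With the one-dimensional result recalled in the introduction, this shows that exact evaluation for elementary data is decidable if and only if $n=1$.
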